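\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Sharp Iteration Thresholds for Edge-by-Edge\\ Residual Recovery in Unlimited Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $B^2R^2$ algorithm of Azar, Mulleti, and Eldar unfolds modulo samples of a bandlimited signal. It runs gradient descent on a window containing the folds, accepts the estimates at the two edges, and shrinks the window. The underlying least-squares problem is exponentially ill-conditioned, and the accuracy at the edges was an empirical observation. We ask how many gradient steps should be taken. We answer this for the version that uses prescribed step sizes, restarts each window from zero, and keeps only the edge estimates. Fix an oversampling factor $1/\beta>1$ and a threshold $\lambda$. Without noise, $k$ unit steps per window unfold all signals with sample energy up to $(1+o(1))\lambda^2\Gamma(\beta)(2k)^{1-\beta}$ as $k\to\infty$. This holds for every window length, and the constant is sharp. We also find the sharp asymptotic threshold under noise of bounded energy, and step sizes that square the order of the recoverable energy. If each window is solved to convergence, noise that is exponentially small in the window length causes failure. With early stopping, the worst-case noise tolerance is within a polylogarithmic factor of the best possible among all memoryless limiters that are Lipschitz within the dynamic range and all decoders whose error is of the order of the noise.
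\end{abstract}

\section{Introduction}
An analog-to-digital converter (ADC) records only values inside its dynamic range. In unlimited sampling, a modulo operator folds the input into that range, and the folds are undone digitally by using the redundancy of the samples. An unfolding method is judged by the sampling rate it needs, the noise it tolerates, and the computation it takes.

Bhandari et al.\ \cite{bkr} unfold by higher-order differences, with a guarantee at about 17 times the Nyquist rate. Romanov and Ordentlich \cite{ro} use a Chebyshev prediction filter, which works at every rate above Nyquist. For stationary Gaussian inputs, Ordentlich et al.\ \cite{modadc} showed that modulo conversion with linear prediction approaches the rate-distortion limit. More recently, Romero and Shafkulovska \cite{rs} proved that recovery from uniform modulo samples is unstable without an energy bound and stable with one. They leave open the precise tradeoff between stability, threshold, and energy.

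Azar, Mulleti, and Eldar \cite{ame,ame2} proposed \emph{beyond bandwidth residual reconstruction} ($B^2R^2$). The residual, which is the difference between the folded and the true samples, is supported in a finite window, and its spectrum is known outside the signal band. They fit it by projected gradient descent (PGD). They noticed that the fit is best at the two ends of the window, and therefore shrink the window one sample at a time. In their simulations, this method tolerates more noise than those of \cite{bkr,ro}. It has since been adapted to use sparsity \cite{lasso} and extended to lattices \cite{lattice}.

The success of this method is not obvious. Its normal equations involve a prolate matrix, whose condition number is exponential in the window length \cite{slepian}. Standard convergence bounds therefore call for exponentially many steps, and \cite{ame} leaves the stopping rule unspecified. We know of no analysis of the accuracy at the edges, or of the number of steps that the method needs.

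In this paper, we give such an analysis for a version of $B^2R^2$ with prescribed step sizes that keeps only the edge estimates (Algorithm~\ref{alg}). Let $\mathrm{OF}=1/\beta>1$ be the oversampling factor, which is fixed throughout. After $k$ unit steps, the squared edge error is $O(k^{\beta-1})$ times the residual energy, whatever the window length. In a long window, the accurate zone has depth asymptotic to $\cot(\pi\beta/2)\ln k/(2\pi)$. Our main result gives the exact asymptotic boundary, as $k\to\infty$, of the signal and noise energies for which unfolding always succeeds. We also give step sizes that reduce the order of the iteration count to its square root.

The stopping rule turns out to decide the robustness. At convergence, the tolerated noise is exponentially small in the window length. With early stopping, it is at least of order $R^{-1/(\mathrm{OF}-1)}$ for signals of norm at most $R$. This is the exponent suggested by the rate-distortion analysis in \cite{modadc}, and a standard volume argument shows that no operator from the general class of \cite{ame} with a Lipschitz in-range response improves it. The new point is that plain gradient descent attains it.

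Several ingredients are classical. PGD with unit steps is a Gerchberg--Papoulis iteration \cite{papoulis}. Early stopping and Jacobi acceleration are standard in regularization theory \cite{ehn}, and Jacobi iterations are matched to a spectral measure in \cite{bbg}. The diagonalization in Lemma~\ref{lem:diag} goes back to Rosenblum's work on Toeplitz operators \cite{rosenblum}, and our proof uses a commuting tridiagonal matrix as in \cite{slepian}. The main new tool is Lemma~\ref{lem:scale}, which shows that no finite window is asymptotically worse than an infinite one. It is needed because the shrinking window passes through all odd lengths. Its proof uses a Freud equation of the type studied by Magnus \cite{magnus}.

Section~\ref{sec:problem} describes the algorithm and the question. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:fast} treats acceleration. Conclusions follow, and the proofs are in the Appendix.

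We use the following notation. Signals are real, and $\|\cdot\|$ is the $\ell^2$ norm. We put $\alpha=\pi\beta$. The ideal lowpass projection on $\ell^2(\mathbb Z)$ is
\begin{equation}
L_{mn}=\frac{\sin\alpha(m-n)}{\pi(m-n)},\qquad L_{nn}=\beta,
\end{equation}
and $H=I-L$. The projection $\Pi_N$ keeps the entries with $|n|\le N$. Finite vectors are extended by zero when needed, and $e_n$ is a coordinate vector. We write $(x)_k=x(x+1)\cdots(x+k-1)$. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between positive constants. Constants may depend on $\beta$. The modulo operator is $\mathcal M_\lambda(x)=((x+\lambda)\bmod2\lambda)-\lambda$.

\section{Problem Statement}\label{sec:problem}
\subsection{Preliminaries}
The samples of a finite-energy bandlimited signal, taken at $1/\beta$ times the Nyquist rate, form a sequence $f\in\ell^2(\mathbb Z)$ with $Hf=0$. We call any such sequence a \emph{signal}, and $\|f\|^2$ its energy. With noise $v$, the measurements are
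\begin{equation}
y=f_\lambda+v,\qquad f_\lambda=\mathcal M_\lambda f=f+z.
\end{equation}
The residual $z$ has finite support and entries in $2\lambda\mathbb Z$. Moreover,
\begin{equation}\label{eq:basic}
|f_\lambda[n]|\le\min\{\lambda,|f[n]|\},\qquad \|z\|\le2\|f\|.
\end{equation}
As in \cite{ame}, the decoder is given an integer $N_\lambda\ge0$ with $\Pi_{N_\lambda}z=z$. We call such an integer \emph{valid}.

\begin{algorithm}[t]
\caption{$B^2R^2$ with prescribed steps and edge decisions}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $y$, $\lambda$, $\beta$, $N_\lambda$, step sizes $\gamma_1,\dots,\gamma_k$
\State $\hat f\gets y$
\For{$N=N_\lambda,N_\lambda-1,\dots,0$}
\State $z^0\gets0$
\For{$i=1,\dots,k$}
\State $z^i\gets\Pi_N\big(z^{i-1}-\gamma_iH(z^{i-1}-\hat f)\big)$
\EndFor
\State For $n\in\{-N,N\}$, round $z^k[n]$ to the nearest point of $2\lambda\mathbb Z$ and subtract the result from $\hat f[n]$
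\EndFor
\State \textbf{Output:} $\hat f$
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg}, and say that it \emph{succeeds} if its output is $f+v$. One pass of the outer loop is a \emph{stage}. The cost function, the PGD update, and the shrinking windows are those of \cite{ame}. There are two simplifications. First, the step sizes are prescribed, whereas \cite{ame} uses a line search. The default is the \emph{unit step} $\gamma_i=1$, since the gradient is $1$-Lipschitz. Second, we discard the interior estimates after each stage, whereas \cite{ame} also rounds and subtracts them and reuses them as a starting point.

\subsection{Problem Formulation}
Index a window of length $M=2N+1$ by $0,\dots,M-1$. Let $T_M$ be the corresponding $M\times M$ section of $H$, which we define for even $M$ as well. As $M\to\infty$, it converges strongly to the section $T_\infty$ on the nonnegative integers. Each $T_M$ has its spectrum in $[0,1]$, and is invertible if $M$ is finite. Put
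\begin{equation}
p(t)=\prod_{i=1}^k(1-\gamma_it),\qquad \tilde p(t)=\frac{1-p(t)}t.
\end{equation}
If all earlier decisions are correct, then $\hat f=f+r+v$ with $r=\Pi_Nz$. The update becomes
\[
z^i-r=(I-\gamma_iT_M)(z^{i-1}-r)+\gamma_i\Pi_NHv,
\]
and induction gives
\begin{equation}\label{eq:vec}
z^k-r=-p(T_M)r+\tilde p(T_M)\Pi_NHv.
\end{equation}
The error at the left edge is therefore
\begin{equation}\label{eq:edge}
\Delta=-\ip r{p(T_M)e_0}+\ip v{H\tilde p(T_M)e_0}.
\end{equation}
The decision is correct if $|\Delta|<\lambda$ and wrong if $|\Delta|>\lambda$. A wrong decision is never revised. The right edge is treated by reflection.

Let $\mu_M$ be the spectral measure of $T_M$ at $e_0$. The norms of $p(T_M)e_0$ and $H\tilde p(T_M)e_0$ are the \emph{bias factor} $b$ and the \emph{noise gain} $a$:
\begin{equation}\label{eq:ab}
\begin{split}
b(p,M)^2&=\int p(t)^2\dd\mu_M(t),\\
a(p,M)^2&=\int\frac{(1-p(t))^2}t\dd\mu_M(t).
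\end{split}
\end{equation}
A \emph{schedule} assigns step sizes, and hence a polynomial $p_k$, to each $k$. We abbreviate $b_k=b(p_k,\infty)$ and $a_k=a(p_k,\infty)$.

Our question is the following. For which $k$, $R$, and $\delta$ does Algorithm~\ref{alg} succeed for all signals with $\|f\|\le R$, all noise with $\|v\|\le\delta$, and all valid $N_\lambda$?

\section{Theoretical Guarantees}\label{sec:theory}
\subsection{Accuracy Near the Edges}
By \eqref{eq:vec}, $\|p(T_M)e_d\|$ is the largest noiseless error at distance $d$ from the left edge over real residuals of unit norm. Our first result describes this quantity.

\begin{thm}[Error profile]\label{thm:profile}
Consider unit steps, so that $p_k(t)=(1-t)^k$.

(a) For all $M,k\ge1$,
\[
b(p_k,M)^2\le(2k+1)^{\beta-1},\qquad a(p_k,M)^2\le2k^\beta.
\]

(b) The long-window values satisfy, as $k\to\infty$,
\begin{equation}\label{eq:unit}
b_k^2=\frac{(\beta)_{2k}}{(2k)!}\sim\frac{(2k)^{\beta-1}}{\Gamma(\beta)},\quad
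a_k^2\sim\frac{(2-2^\beta)k^\beta}{\Gamma(1+\beta)}.
\end{equation}

(c) If the integers $d_k$ satisfy $d_k/\ln k\to\tau\in(0,\infty)$, then
\begin{multline}\label{eq:front}
\lim_{k\to\infty}\lim_{M\to\infty}\|p_k(T_M)e_{d_k}\|^2\\
=\frac1\pi\arccos\min\Big\{1,\ \cos\alpha+\frac{\sin\alpha}{2\pi\tau}\Big\}.
\end{multline}
\end{thm}
\begin{proof}See Appendix~\ref{app:profile}.\end{proof}

The limit in \eqref{eq:front} vanishes exactly when $\tau\le\cot(\alpha/2)/(2\pi)$. Thus accuracy spreads inward from the edge, and doubling the number of steps gains only a constant number of samples on average. This accounts for the observation in \cite{ame} and for the usefulness of shrinking the window.

\subsection{Recovery Conditions}
Part (a) gives a guarantee for every $k$.

\begin{thm}[Sufficient conditions]\label{thm:suff}
Run Algorithm~\ref{alg} with $k$ unit steps and any valid $N_\lambda$.

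(a) It succeeds if
\begin{equation}\label{eq:suff}
2\|f\|(2k+1)^{-(1-\beta)/2}+\sqrt2\,k^{\beta/2}\|v\|<\lambda.
\end{equation}
In particular, let $R\ge\lambda$ and $k=\lceil(4R/\lambda)^{2/(1-\beta)}\rceil$. Then it succeeds whenever $\|f\|\le R$ and
\begin{equation}\label{eq:margin}
\|v\|\le\frac\lambda4\Big(\frac\lambda{4R}\Big)^{1/(\mathrm{OF}-1)}.
\end{equation}

(b) Let the $v[n]$ be independent with mean zero, and either Gaussian with variance $\sigma^2$ or bounded by $\sigma$. If $2k+1\ge(4\|f\|/\lambda)^{2/(1-\beta)}$, the probability of failure is at most
\[
2(2N_\lambda+1)\exp\big(-\lambda^2/(16\sigma^2k^\beta)\big).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:profile}.\end{proof}

To state the sharp result, call a schedule \emph{regular} if there are positive $s_k\to0$ with the following two properties.
\begin{itemize}
\item[(R1)] $p_k(s_ku)$ converges to a function $F(u)$, locally uniformly in $u\in\mathbb C$.
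\item[(R2)] For some $C$ and $\eta>1-\beta$, uniformly in $t\in[0,1]$,
\[
p_k(t)^2\le C(1+t/s_k)^{-\eta}+o(s_k^{1-\beta}).
\]
\end{itemize}
Unit steps are regular, with $s_k=1/k$, $F(u)=e^{-u}$, and $\eta=1$.

\begin{thm}[Sharp recovery threshold]\label{thm:main}
Fix $\beta\in(0,1)$, a regular schedule, and $\epsilon\in(0,1)$. There is $k_0$ such that the following holds for all $k\ge k_0$, $\lambda>0$, and $R,\delta\ge0$.

(a) If $b_kR+a_k\delta\le(1-\epsilon)\lambda$, then Algorithm~\ref{alg} succeeds for every signal with $\|f\|\le R$, every noise with $\|v\|\le\delta$, and every valid $N_\lambda$.

(b) If $b_kR+a_k\delta\ge(1+\epsilon)\lambda$, then for some such $f$, $v$, and $N_\lambda$ it makes a wrong decision in its first stage.
\end{thm}
\begin{proof}See Appendices~\ref{app:finite} and \ref{app:main}.\end{proof}

Let $E_k$ be the supremum of the energies up to which noiseless recovery always succeeds. Theorem~\ref{thm:main} gives $E_k\sim\lambda^2/b_k^2$. For unit steps,
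\begin{equation}\label{eq:Ek}
E_k\sim\lambda^2\,\Gamma(1/\mathrm{OF})\,(2k)^{1-1/\mathrm{OF}}.
\end{equation}
Equivalently, a large energy bound $E$ requires
\begin{equation}\label{eq:count}
k\sim\frac12\Big(\frac E{\lambda^2\Gamma(1/\mathrm{OF})}\Big)^{\mathrm{OF}/(\mathrm{OF}-1)}
\end{equation}
steps per stage. Every rate above Nyquist is thus served by polynomially many steps, but the degree of the polynomial diverges as the rate approaches Nyquist.

Some of these conclusions extend to the variant that subtracts all rounded entries of $z^k$ and then restarts from zero. Theorem~\ref{thm:main}(b) is unchanged, since it concerns the first stage. For unit steps, \eqref{eq:vec} and $t\tilde p_k(t)^2\le k$ show that each stage increases the residual norm by at most $\lambda\sqrt{2N_\lambda+1}+\sqrt k\|v\|$. Hence \eqref{eq:suff} remains sufficient once $N_\lambda$ times this amount is added to $2\|f\|$. We do not claim Theorem~\ref{thm:main}(a) for that variant.

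\subsection{Early Stopping and Noise Tolerance}
We next compare \eqref{eq:margin} with two alternatives: iterating to convergence, and changing both the operator and the decoder.

\begin{thm}[Limits on noise tolerance]\label{thm:limits}
(a) Suppose that $z^k$ in Algorithm~\ref{alg} is replaced by the exact least-squares solution on the window, which is the limit of the unit-step iterates. For every signal and every valid $N_\lambda\ge1$, some noise of norm $2\lambda\cos^{2N_\lambda}(\alpha/2)$ causes failure. Under white Gaussian noise of variance $\sigma^2$, the probability of success is at most $(2\lambda/\sigma)\cos^{2N_\lambda}(\alpha/2)$.

(b) Let $\ell,\kappa\ge1$ and $0<\delta\le\lambda$. Let $\mathcal G:\mathbb R\to[-\lambda,\lambda]$ be $\ell$-Lipschitz on $[-\lambda,\lambda]$ and arbitrary elsewhere. Suppose that some decoder recovers every signal with $\|f\|\le R$ from $\mathcal Gf+v$, with $\ell^2$ error at most $\kappa\delta$, whenever $\|v\|\le\delta$. If $R\ge C\lambda$, then
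\begin{equation}\label{eq:converse}
\delta\le C\lambda\Big(\frac\lambda R\Big)^{1/(\mathrm{OF}-1)}\Big(\ln\frac R\lambda\Big)^{3/(2-2\beta)},
\end{equation}
where $C$ depends only on $\beta$, $\ell$, and $\kappa$.
\end{thm}
\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

By Theorem~\ref{thm:suff}(a), the modulo operator with early-stopped PGD attains \eqref{eq:converse} up to the logarithmic factor, with $\kappa=1$. Part (b) covers clipping, $\mu$-law companding, and $\mu$-law modulo, among others.

For comparison, the Chebyshev filter of order $2n$ in \cite{ro} has peak gain $2\sin^{2n}(\alpha/2)$ in the band and of order $(1+\cos(\alpha/2))^{2n}$ outside it. Balancing these gains gives a guarantee of the form \eqref{eq:margin} with exponent $\ln(1+\cos(\alpha/2))/\ln(1/\sin(\alpha/2))$. At $\mathrm{OF}=4$ this is about $0.68$, against $1/3$ in \eqref{eq:margin}.

\section{An Accelerated Recovery Algorithm}\label{sec:fast}
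Theorem~\ref{thm:main} suggests choosing the step sizes to minimize $b_k$. This problem has an explicit solution. Define the \emph{Jacobi schedule} by
\begin{equation}\label{eq:jacobi}
p_k(t)=\frac{P_k^{(1-\beta,\beta-1)}(1-2t)}{P_k^{(1-\beta,\beta-1)}(1)},
\end{equation}
where $P_k^{(c,c')}$ is the Jacobi polynomial. Its $k$ zeros lie in $(0,1)$, and the step sizes are their reciprocals.

\begin{thm}[Jacobi steps]\label{thm:jacobi}
The Jacobi schedule minimizes $b(p,\infty)$ over all choices of $k$ prescribed step sizes. It is regular, and
\[
b_k^2=\frac{(\beta)_k}{(2-\beta)_k},\qquad a_k\asymp k^\beta.
\]
Consequently, its noiseless threshold satisfies
\begin{equation}\label{eq:Ejac}
E_k\sim\lambda^2\frac{\Gamma(\beta)}{\Gamma(2-\beta)}\,k^{2-2\beta},
\end{equation}
which is asymptotically the largest among regular schedules.
\end{thm}
\begin{proof}See Appendix~\ref{app:jacobi}.\end{proof}

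The acceleration preserves the order of the noise tolerance. Indeed, for large $R/\lambda$ we can take $k\asymp(R/\lambda)^{1/(1-\beta)}$ with $b_kR\le\lambda/2$. Theorem~\ref{thm:main} then allows $\delta\asymp\lambda k^{-\beta}$, which has the order of \eqref{eq:margin}.

As an illustration, take $\mathrm{OF}=4$ and $R=50\lambda$. The asymptotic formulas give about $3000$ unit steps per stage, or about $74$ Jacobi steps. These figures are evaluations of \eqref{eq:count} and \eqref{eq:Ejac}; we report no simulations.

\section{Conclusion}
For $B^2R^2$ with a regular schedule and edge-only decisions, we determined the asymptotic recovery threshold uniformly in the window length. The analysis explains why the edges are recovered first and identifies the best regular schedule for noiseless recovery. It also shows that early stopping is essential for robustness in long windows. Sharp thresholds for line searches and warm starts remain open, as does the logarithmic gap between \eqref{eq:margin} and \eqref{eq:converse}.

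\appendices
\section{Proofs of Theorems~\ref{thm:profile} and \ref{thm:suff}}\label{app:profile}
Let $Q_n$ be the Meixner--Pollaczek polynomials with parameters $1/2$ and $\alpha$. We use three standard facts \cite[\S\S18.19, 18.22, 18.23]{dlmf}. They form an orthonormal basis of $L^2(\mathbb R,w)$ for the probability density
\[
w(x)=\sin\alpha\,\frac{e^{(2\alpha-\pi)x}}{\cosh\pi x}.
\]
They satisfy
\begin{multline}\label{eq:rec}
2x\sin\alpha\,Q_n=(n+1)Q_{n+1}\\-(2n+1)\cos\alpha\,Q_n+nQ_{n-1}.
\end{multline}
Finally, for $|\zeta|<1$,
\begin{equation}\label{eq:gen}
\sum_nQ_n(x)\zeta^n=(1-\zeta e^{\jj\alpha})^{-\frac12+\jj x}(1-\zeta e^{-\jj\alpha})^{-\frac12-\jj x}.
\end{equation}

\begin{lem}\label{lem:diag}
Under the unitary map $e_n\mapsto Q_n$, the operator $I-T_\infty$ is multiplication by $q(x)=(1+e^{-2\pi x})^{-1}$. In particular,
\begin{equation}\label{eq:beta}
\mathrm d\mu_\infty(t)=\frac{\sin\alpha}\pi t^{-\beta}(1-t)^{\beta-1}\dd t,\quad 0<t<1.
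\end{equation}
\end{lem}
\begin{proof}
Put $A_{mn}=\int qQ_mQ_nw\dd x$. We must show that $A_{mn}=L_{mn}$ for $m,n\ge0$. Let $J$ be the symmetric tridiagonal matrix on the right of \eqref{eq:rec}. That recurrence gives $JA=AJ$ entrywise. The matrix $(L_{mn})_{m,n\ge0}$ also commutes with $J$: for $d=m-n$, the $(m,n)$ entry of the commutator is
\[
\pi^{-1}\big(\sin(d+1)\alpha-2\cos\alpha\sin d\alpha+\sin(d-1)\alpha\big)=0.
\]
The commutation relation determines each column from the preceding ones, so it suffices to compare the first columns.

For $-1<\zeta<1$, write $1-\zeta e^{\jj\alpha}=\rho e^{-\jj\psi}$ with $\rho>0$ and $\psi=\sum_{n\ge1}\zeta^n\sin(n\alpha)/n$. Then \eqref{eq:gen} equals $e^{2\psi x}/\rho$. Since $\rho e^{\jj(\alpha+\psi)}=e^{\jj\alpha}-\zeta$, we have $0<\alpha+\psi<\pi$ and $\rho\sin(\alpha+\psi)=\sin\alpha$. The series \eqref{eq:gen} converges in $L^2(w)$, and
\[
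\int_{\mathbb R}\frac{e^{2cx}}{\cosh^2\pi x}\dd x=\frac{2c}{\pi\sin c},\qquad 0<c<\pi.
\]
Therefore
\[
\sum_nA_{n0}\zeta^n=\frac{\sin\alpha}{2\rho}\int_{\mathbb R}\frac{e^{2(\alpha+\psi)x}}{\cosh^2\pi x}\dd x=\frac{\alpha+\psi}\pi,
\]
which equals $\sum_nL_{n0}\zeta^n$. The substitution $t=1-q(x)$ in $w(x)\dd x$ gives \eqref{eq:beta}.
\end{proof}

For $s>0$, define
\[
S_M(s)=\ip{(T_M+s)^{-1}e_0}{e_0}=\int\frac{\mathrm d\mu_M(t)}{t+s}.
\]
This is the maximum of $2u[0]-\ip{(T_\infty+s)u}u$ over $u$ supported in $\{0,\dots,M-1\}$. Hence it increases with $M$ to $S_\infty(s)$. By \eqref{eq:beta},
\begin{equation}\label{eq:mom}
\int(1-t)^m\dd\mu_\infty(t)=\frac{(\beta)_m}{m!},
\end{equation}
and the binomial series gives
\begin{equation}\label{eq:res}
S_M(s)\le S_\infty(s)=s^{-\beta}(1+s)^{\beta-1}\le s^{-\beta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
(a) On $(0,1]$ we have $(1-t)^{2k}\le(1+2kt)^{-1}$ and
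\[
\frac{(1-(1-t)^k)^2}t\le\min\{k^2t,1/t\}\le\frac2{t+1/k}.
\]
Apply \eqref{eq:res} with $s=1/(2k)$ and $s=1/k$, respectively.

(b) The formula for $b_k$ is \eqref{eq:mom}. Expanding $\tilde p_k$ as a geometric sum gives
\[
a_k^2=\sum_{m=0}^{k-1}\frac{(\beta)_m}{m!}-\sum_{m=k}^{2k-1}\frac{(\beta)_m}{m!}.
\]
Both asymptotic formulas follow from $(\beta)_m/m!\sim m^{\beta-1}/\Gamma(\beta)$.

(c) Let $Y_d$ have density $Q_d^2w$. By Lemma~\ref{lem:diag}, the inner limit in \eqref{eq:front} is $\mathbb E\,q(Y_{d_k})^{2k}$. The $m$th moment of $Y_d/d$ is $(J^m)_{dd}/(2d\sin\alpha)^m$. At a bounded distance from position $d$, the three diagonals of $J/d$ tend to $1$, $-2\cos\alpha$, and $1$. So the moments converge to those of
\[
Y=(\cos\theta-\cos\alpha)/\sin\alpha,\qquad\theta\text{ uniform on }[0,\pi].
\]
As $Y$ is bounded, $Y_d/d\to Y$ in distribution. The functions $x\mapsto q(d_kx)^{2k}$ are increasing. They tend to $0$ for $x<1/(2\pi\tau)$ and to $1$ for $x>1/(2\pi\tau)$. Since $Y$ has no atoms, the limit is $\Pr(Y>1/(2\pi\tau))$, which is \eqref{eq:front}.
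\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
If the earlier decisions are correct, then $\|r\|\le2\|f\|$. By \eqref{eq:edge} and Theorem~\ref{thm:profile}(a), $|\Delta|$ is at most the left side of \eqref{eq:suff}. Induction over the stages proves the first claim. For the stated choice of $k$, the first term of \eqref{eq:suff} is at most $\lambda/2$. Since $k\le2(4R/\lambda)^{2/(1-\beta)}$, condition \eqref{eq:margin} makes the second term less than $\lambda/2$.

In (b), the first term of \eqref{eq:edge} is again at most $\lambda/2$ in magnitude. The noise terms are $2N_\lambda+1$ fixed linear functionals of $v$. Each is an almost surely convergent series whose coefficients have squared norm at most $2k^\beta$. The Gaussian tail bound, or Hoeffding's inequality, shows that each reaches magnitude $\lambda/2$ with probability at most $2\exp(-\lambda^2/(16\sigma^2k^\beta))$. A union bound completes the proof.
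\end{proof}

\section{Finite Windows}\label{app:finite}
Let $K(s)$ be the smallest odd integer that is at least $\ln^3(1/s)$. We first show that this window length already behaves like an infinite one at scale $s$.

\begin{lem}\label{lem:det}
As $s\to0$, with $K=K(s)$,
\[
\det(T_K+s)^{1/K}\sim s^\beta,\qquad S_K(s)\sim s^{-\beta}.
\]
\end{lem}
\begin{proof}
We use the following bound of Karnik, Romberg, and Davenport \cite{krd}. There is an absolute constant $C$ such that, for all $K$ and $0<\varepsilon<1/2$, the prolate matrix $I-T_K$ has at most $C\ln(4K)\ln(4/\varepsilon)$ eigenvalues in $(\varepsilon,1-\varepsilon)$.

The function $\chi(t)=\ln(1+t/s)-t\ln(1+1/s)$ vanishes at $0$ and $1$. On $[0,1]$, it satisfies $\chi\le\ln(1+1/s)$ and $|\chi'|\le1/s$. Taking $\varepsilon=s/K$, we obtain
\[
\operatorname{tr}\chi(T_K)\le1+C\ln(4K)\ln\frac{4K}s\ln\Big(1+\frac1s\Big)=o(K).
\]
Since $\operatorname{tr}T_K=(1-\beta)K$, the left side equals $\ln\det(T_K+s)+K\ln S_\infty(s)$. Cramer's rule gives $\det(T_K+s)=\prod_{m=1}^KS_m(s)^{-1}$. By monotonicity in $m$,
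\[
\frac1{S_\infty(s)}\le\frac1{S_K(s)}\le\det(T_K+s)^{1/K}\le\frac{1+o(1)}{S_\infty(s)}.\qedhere
\]
\end{proof}

The comparison \eqref{eq:res} concerns only the functions $1/(t+s)$, and using it for other functions loses a constant. The next lemma removes this loss. Let
\[
\mathrm d\nu(u)=\frac{\sin\alpha}\pi u^{-\beta}\dd u,\qquad u>0,
\]
so that $\int(u+\xi)^{-1}\dd\nu(u)=\xi^{-\beta}$ for $\xi>0$.

\begin{lem}\label{lem:scale}
Let $s_k\to0$. Let continuous functions $\phi_k$ converge locally uniformly on $[0,\infty)$ to $\phi$. Suppose that for some $\eta>1-\beta$,
\[
|\phi_k(u)|\le C(1+u)^{-\eta}+o(s_k^{1-\beta})
\]
uniformly on $[0,1/s_k]$. Put
\[
I_k(M)=s_k^{\beta-1}\int\phi_k(t/s_k)\dd\mu_M(t).
\]
Then $I_k(K(s_k))$ and $I_k(\infty)$ tend to $\int\phi\dd\nu$. If $\phi\ge0$, so does $\sup_MI_k(M)$.
\end{lem}
\begin{proof}
\emph{Step 1: Compactness.} Take any sequence $M_k$. Let $\nu_k$ be $s_k^{\beta-1}$ times the image of $\mu_{M_k}$ under $t\mapsto t/s_k$. By \eqref{eq:res}, $\mu_M([0,t])\le2tS_M(t)\le2t^{1-\beta}$, and hence $\nu_k([0,u])\le2u^{1-\beta}$. Summing over dyadic intervals, and using that $\nu_k$ has total mass $s_k^{\beta-1}$, gives
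\begin{equation}\label{eq:tail}
\int_{u>U}|\phi_k|\dd\nu_k\le C'U^{1-\beta-\eta}+o(1).
\end{equation}
Every subsequence of $(\nu_k)$ has a further subsequence that converges vaguely on $[0,\infty)$, say to $\nu'$. Along it, \eqref{eq:tail} gives $I_k(M_k)\to\int\phi\dd\nu'$. The same tail estimate gives, for $\xi>0$,
\begin{equation}\label{eq:stj}
\Sigma(\xi):=\int\frac{\mathrm d\nu'(u)}{u+\xi}=\lim s_k^\beta S_{M_k}(\xi s_k)\le\xi^{-\beta},
\end{equation}
and the derivatives in $\xi$ converge too.

We claim that $\nu'=c\nu$ for a constant $c$. This proves the lemma. Indeed, $c=\Sigma(1)\in[0,1]$ always, and $c=1$ if $M_k=K(s_k)$ or $M_k=\infty$, by Lemma~\ref{lem:det} and \eqref{eq:res}.

The claim is clear if $\nu'=0$. It follows from \eqref{eq:res} and uniqueness of the Stieltjes transform if $M_k=\infty$ infinitely often. So assume that $\nu'\ne0$ and all $M_k$ are finite. Then $M_k\to\infty$, because $S_M(s)\le S_M(0)<\infty$ for each fixed $M$. Fix $\xi>0$ and write $s=\xi s_k$. It suffices to prove
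\begin{equation}\label{eq:goal}
-sS_{M_k}'(s)/S_{M_k}(s)\longrightarrow\beta.
\end{equation}
For then $-\xi\Sigma'(\xi)=\beta\Sigma(\xi)$ for every $\xi$, so $\Sigma(\xi)=c\xi^{-\beta}$ and $\nu'=c\nu$.

\emph{Step 2: A recurrence.} On the circle $\zeta=e^{\jj\theta}$, consider the weight $W(\theta)=s+\mathbf 1_{\{\alpha<|\theta|\le\pi\}}$, and write $\Lambda(G)=\int GW\dd\theta/2\pi$. The Gram matrix of the monomials is $T_\infty+s$. The monic orthogonal polynomials
\[
\Phi_n(\zeta)=\zeta^n+l_n\zeta^{n-1}+\dots+x_n
\]
have real coefficients, and $h_n=\Lambda(|\Phi_n|^2)=1/S_{n+1}(s)$. The Szeg\H o recursion \cite[\S1.5]{simon} states that $|x_{n+1}|<1$ and
\begin{align*}
\Phi_{n+1}(\zeta)&=\zeta\Phi_n(\zeta)+x_{n+1}\zeta^n\Phi_n(1/\zeta),\\
h_{n+1}&=(1-x_{n+1}^2)h_n.
\end{align*}
Comparing coefficients gives $l_{n+1}=l_n+x_nx_{n+1}$, so $|l_n|\le n$. For $n\ge2$, it also gives $\Phi_n'(0)=(1-x_n^2)x_{n-1}+x_nl_n$. Orthogonality and the recursion give
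\[
\frac{\Lambda(\zeta^{m-n}\Phi_n)}{h_n}=
\begin{cases}
-l_{n+1},&m=-1,\\
1,&m=0,\\
0,&1\le m\le n,\\
-x_{n+1},&m=n+1.
\end{cases}
\]

Let $D=\zeta\,\mathrm d/\mathrm d\zeta$ and $V=\zeta-2\cos\alpha+\zeta^{-1}$. The weight is piecewise constant, and $V$ vanishes at its jumps. Hence $\Lambda(D(V\zeta^{-n}\Phi_n^2))=0$. This says that $\Lambda(\zeta^{-n}\Phi_n\Psi)=0$, where
\[
\Psi=(DV-nV)\Phi_n+2VD\Phi_n.
\]
The powers in $\Psi$ range from $-1$ to $n+1$. The coefficients of $\zeta^{-1}$, $\zeta^0$, and $\zeta^{n+1}$ are
\[
-(n+1)x_n,\quad 2nx_n\cos\alpha-(n-1)\Phi_n'(0),\quad n+1.
\]
Substitution yields, for $n\ge2$,
\begin{multline}\label{eq:freud}
(1-x_n^2)\big((n+1)x_{n+1}+(n-1)x_{n-1}\big)\\=2x_n(n\cos\alpha+l_n).
\end{multline}

\emph{Step 3: The coefficients near $n=M_k-1$ tend to zero.} Here the $x_m$ depend on $k$ through $s$. We have
\[
\prod_{m>n}(1-x_m^2)=\frac{S_{M_k}(s)}{S_\infty(s)}\longrightarrow\xi^\beta\Sigma(\xi)>0,
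\]
so $\sum_{m>n}x_m^2$ is bounded in $k$. From any subsequence, extract a further one along which $x_{n+m}\to X_m\in[-1,1]$ for every $m\in\mathbb Z$ and $\cos\alpha+l_n/n\to c_0$. By Fatou's lemma, $X_m\to0$ as $m\to+\infty$. Since $|l_{n+m}-l_n|\le|m|$, equation \eqref{eq:freud} gives
\begin{equation}\label{eq:mcm}
(1-X_m^2)(X_{m+1}+X_{m-1})=2c_0X_m,\qquad m\in\mathbb Z.
\end{equation}
Replacing $X_m$ by $(-1)^mX_m$ if necessary, assume $c_0\ge0$. This recurrence is the McMillan map \cite{mcmillan}, which preserves
\[
Z_m=X_m^2+X_{m+1}^2-X_m^2X_{m+1}^2-2c_0X_mX_{m+1}.
\]
Indeed, $Z_m-Z_{m-1}$ is $X_{m+1}-X_{m-1}$ times the difference of the two sides of \eqref{eq:mcm}. Letting $m\to+\infty$ shows that $Z_m=0$ for all $m$. In particular, if one $X_m$ vanishes, then all do.

Suppose that none vanishes. Then $Z_m=0$ forces $X_mX_{m+1}>0$, so we may assume all $X_m>0$. It also gives $2c_0\ge2-X_mX_{m+1}$, and hence $c_0\ge1$. Now \eqref{eq:mcm} implies $X_{m+1}+X_{m-1}\ge2X_m$. A bounded convex sequence on $\mathbb Z$ is constant, which contradicts $0<X_m\to0$. We conclude that $x_{n+m}\to0$ as $k\to\infty$, for each fixed $m$.

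\emph{Step 4: Equidistribution.} Let $\varphi_m=\Phi_m/\sqrt{h_m}$. In the weighted inner product, $\ip{\zeta\varphi_m}{\varphi_{m+1}}_W=(1-x_{m+1}^2)^{1/2}$. Thus $\|\zeta\varphi_m-\varphi_{m+1}\|_W\le\sqrt2|x_{m+1}|$. By Step 3, $\|\zeta^m\varphi_n-\varphi_{n+m}\|_W\to0$ for every fixed $m\ge1$. Since $\varphi_{n+m}$ is orthogonal to $\varphi_n$, it follows that $\Lambda(\zeta^m|\varphi_n|^2)\to0$. The probability measures $|\varphi_n|^2W\dd\theta/2\pi$ therefore converge weakly to the uniform measure, and their mass on $[-\alpha,\alpha]$ tends to $\beta$.

The vector $u=(T_{M_k}+s)^{-1}e_n$ is proportional to the coefficient vector of $\varphi_n$. By reflection symmetry of $T_{M_k}$,
\[
-\frac{sS_{M_k}'(s)}{S_{M_k}(s)}=\frac{s\|u\|^2}{\ip{(T_{M_k}+s)u}u}=\Lambda\Big(\frac sW|\varphi_n|^2\Big).
\]
The ratio $s/W$ equals $1$ on $[-\alpha,\alpha]$ and is at most $s$ elsewhere. This proves \eqref{eq:goal}.
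\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By scaling, take $\lambda=1$. Write $s=s_k$ and $K=K(s_k)$. All $o(\cdot)$ terms below are uniform in the window length, the signal, the noise, $R$, and $\delta$.

By (R1), (R2), and $p_k(0)=1$, Lemma~\ref{lem:scale} applies to $p_k(su)^2$ and to $(1-p_k(su))^2/u$. It gives
\begin{equation}\label{eq:asy}
\begin{split}
\sup_Mb(p_k,M)&\sim b(p_k,K)\sim b_k\sim B\,s^{(1-\beta)/2},\\
\sup_Ma(p_k,M)&\sim a(p_k,K)\sim a_k\sim A\,s^{-\beta/2},
\end{split}
\end{equation}
where $B^2=\int F^2\dd\nu$ and $A^2=\int(1-F)^2u^{-1}\dd\nu$. Both constants are positive, because $F(0)=1$ and $F(u)\to0$ as $u\to+\infty$. In particular, $\sqrt K\,b_k\to0$.

\emph{Localization.} We claim that
\begin{equation}\label{eq:loc}
\sup_{M\ge K}\|p_k(T_M)e_0-p_k(T_K)e_0\|=o(b_k).
\end{equation}
Fix $\xi>0$ and let $u_M=(T_M+\xi s)^{-1}e_0$. For $M\ge K$,
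\begin{align*}
\xi s\|u_M-u_K\|^2&\le\ip{(T_M+\xi s)(u_M-u_K)}{u_M-u_K}\\
&=S_M(\xi s)-S_K(\xi s)=o(s^{-\beta}),
\end{align*}
by Lemma~\ref{lem:scale} applied to $1/(u+\xi)$. Hence
\[
\sup_{M\ge K}\|\phi(T_M/s)e_0-\phi(T_K/s)e_0\|=o(s^{(1-\beta)/2})
\]
for every finite linear combination $\phi$ of the functions $1/(u+\xi)$. For such $\phi$, Lemma~\ref{lem:scale} also gives
\[
\sup_Ms^{\beta-1}\|(p_k(T_M)-\phi(T_M/s))e_0\|^2\to\int(F-\phi)^2\dd\nu.
\]
These combinations are dense in $L^2(\nu)$: if $G$ is orthogonal to all of them, the Stieltjes transform of $G\dd\nu$ vanishes, so $G=0$. The last integral can thus be made arbitrarily small, and the triangle inequality proves \eqref{eq:loc}.

\emph{Sufficient part.} Suppose that the earlier decisions are correct, so that $r=\Pi_N(f_\lambda-f)$. Let $M'=\min\{M,K\}$. The vector $p_k(T_{M'})e_0$ has at most $K$ nonzero entries. By \eqref{eq:basic}, \eqref{eq:asy}, \eqref{eq:loc}, and $Rb_k\le1$,
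\[
|\ip{f_\lambda}{p_k(T_M)e_0}|\le\sqrt K\,b(p_k,M')+R\cdot o(b_k)=o(1).
\]
Applying the Cauchy--Schwarz inequality to the other terms of \eqref{eq:edge} gives
\[
|\Delta|\le(1+o(1))(b_kR+a_k\delta)+o(1)<1
\]
for large $k$. Induction over the stages proves (a).

\emph{Necessary part.} Decrease $R$ and $\delta$ until $b_kR+a_k\delta=1+\epsilon$. Choose a continuous function $\phi$, supported in some $[0,U]$, with
\[
\int\phi^2\dd\nu=1,\qquad\int\phi F\dd\nu\ge(1-\epsilon/4)B.
\]
Let $N_\lambda=(K-1)/2$, and let $u$ be the unit vector proportional to $\phi(T_K/s)e_0$ on this window. By Lemma~\ref{lem:scale},
\[
\ip u{p_k(T_K)e_0}\ge(1-\epsilon/4-o(1))b_k.
\]
The support of $\phi$ gives $\|Hu\|^2=\ip{T_Ku}u\le Us$.

Set $f=RLu$. This is a signal with $\|f\|\le R$. Since $R\le2/b_k$,
\[
\|f-Ru\|\le R\sqrt{Us}=O(s^{\beta/2})=o(1).
\]
Thus no sample outside the window is folded, and $N_\lambda$ is valid. Take $v$ of norm $\delta$ in the direction of $H\tilde p_k(T_K)e_0$. In the first stage, \eqref{eq:edge} gives
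\begin{align*}
\Delta&=\ip{f-f_\lambda}{p_k(T_K)e_0}+\delta\,a(p_k,K)\\
&\ge(1-\epsilon/4)(b_kR+a_k\delta)-\sqrt K\,b(p_k,K)-o(1)\\
&\ge1+\epsilon/2-o(1).
\end{align*}
For large $k$, the decision is wrong. \hfill$\square$

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
(a) Put $N=N_\lambda$ and $M=2N+1$. The first edge error of the least-squares solution is $\ip v{HT_M^{-1}e_0}$. Its squared gain is
\[
\ip{T_M^{-1}e_0}{e_0}=\Big(\min_{u[0]=1}\ip{T_Mu}u\Big)^{-1}.
\]
The monic Chebyshev polynomial $C_N$ of degree $N$ on $[-2,2\cos\alpha]$ has maximum modulus $2\cos^{2N}(\alpha/2)$ there. The coefficient vector $u$ of $\zeta^NC_N(\zeta+1/\zeta)$ has length $M$ and $u[0]=1$. By Parseval's identity,
\[
\ip{T_Mu}u\le4(1-\beta)\cos^{4N}(\alpha/2).
\]
So the gain exceeds $1/(2\cos^{2N}(\alpha/2))$. Noise of the stated norm in the direction of $HT_M^{-1}e_0$ produces an error greater than $\lambda$. The Gaussian statement follows because a centered normal variable with standard deviation $\sigma'$ lies in $[-\lambda,\lambda]$ with probability at most $\lambda/\sigma'$.

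(b) Take $\lambda=1$. Put $\delta'=\delta/(2\ell)$, $s=(\delta'/R)^2$, and $K=K(s)$. Consider the ellipsoid
\[
\mathcal E=\{u\in\mathbb R^K:\ip{(T_K+s)u}u\le\delta'^2\}.
\]
For large $R$, Lemma~\ref{lem:det} shows that its volume is at least that of a ball of radius $\rho=\frac12R^\beta\delta'^{1-\beta}$. For $u\in\mathcal E$, the signal $Lu$ has norm at most $R$, and $\|Lu-u\|\le\delta'$. In particular, its part outside the window has norm at most $\delta'\le1$. Any two of the outputs $\mathcal G(Lu)$ therefore differ by at most $2\ell\delta'=\delta$ in norm outside the window.

Partition $[-1,1]^K$ into $m^K$ cubes of diameter at most $\delta$, with $m\le3\sqrt K/\delta$. Classify $u\in\mathcal E$ by the cube that contains the window part of $\mathcal G(Lu)$. Some class has outer measure at least the volume of a ball of radius $\rho/m$. It contains points $u,u'$ with $\|u-u'\|\ge\rho/(2m)$.

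The two outputs are within $2\delta$ of each other, so their midpoint is a possible measurement of both signals. Hence $\|Lu-Lu'\|\le2\kappa\delta$, and $\|u-u'\|\le3\kappa\delta$. It follows that $\rho\le18\kappa\sqrt K$, and so
\[
R^\beta\delta^{1-\beta}\le C'\ln^{3/2}(R/\delta).
\]
If $\delta<R^{-\beta/(1-\beta)}$, then \eqref{eq:converse} is immediate. Otherwise $\ln(R/\delta)\le(\ln R)/(1-\beta)$, and the last display gives \eqref{eq:converse}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:jacobi}}\label{app:jacobi}
By \eqref{eq:beta}, the polynomial \eqref{eq:jacobi} is orthogonal to all polynomials of lower degree with respect to $t\dd\mu_\infty(t)$. If $p$ has degree at most $k$ and $p(0)=1$, then $p-p_k$ is divisible by $t$, so
\[
\int p_k(p-p_k)\dd\mu_\infty=0.
\]
This proves minimality. Taking $p=1$ gives $b_k^2=\int p_k\dd\mu_\infty$. Now
\begin{equation}\label{eq:hyp}
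p_k(t)=\sum_{m=0}^k\frac{(-k)_m(k+1)_m}{(2-\beta)_m\,m!}t^m,
\end{equation}
and $\int t^m\dd\mu_\infty=(1-\beta)_m/m!$. The Pfaff--Saalsch\"utz formula \cite[\S16.4]{dlmf} yields
\begin{align*}
b_k^2&={}_3F_2(-k,k+1,1-\beta;\,1,2-\beta;\,1)\\
&=\frac{(-k)_k(\beta)_k}{k!\,(\beta-1-k)_k}=\frac{(\beta)_k}{(2-\beta)_k}.
\end{align*}

We check regularity with $s_k=k^{-2}$. The ratio $(-k)_m(k+1)_m/k^{2m}$ is at most $2^m$ in modulus and tends to $(-1)^m$. Dominated convergence in \eqref{eq:hyp} proves (R1).

For (R2), we use \cite[Theorem~7.32.2]{szego}: for fixed real $c,c'$,
\[
P_k^{(c,c')}(\cos\theta)=
\begin{cases}
O(k^c),&0\le\theta\le1/k,\\
O(k^{-1/2}\theta^{-c-1/2}),&1/k\le\theta\le\pi/2.
\end{cases}
\]
The denominator of \eqref{eq:jacobi} has order $k^{1-\beta}$. With $t=\sin^2(\theta/2)$, we obtain
\[
p_k(t)^2\le C(1+k^2t)^{-(3/2-\beta)},\qquad0\le t\le1/2.
\]
For $1/2\le t\le1$, use $P_k^{(c,c')}(-x)=(-1)^kP_k^{(c',c)}(x)$. The numerator of \eqref{eq:jacobi} is then $O(k^{\max\{\beta-1,-1/2\}})=o(1)$, so $p_k(t)^2=o(s_k^{1-\beta})$. This proves (R2) with $\eta=3/2-\beta$.

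The order of $a_k$ follows from \eqref{eq:asy}. Finally, Theorem~\ref{thm:main} gives $E_k\sim\lambda^2/b_k^2$ for every regular schedule, which proves \eqref{eq:Ejac} and its optimality. \hfill$\square$

\end{document}
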